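# Optimal oracle constants for choosing among conditional mode estimators for functional data with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an independent validation sample can choose among $N$ estimators of a conditional mode, under squared error. The conditional density has smoothness $s>2$ in the response. Its curvature at the mode, multiplied by the probability of response, varies by at most a factor $\kappa$. Suppose that one designated estimator is uniformly close to the mode. The critical leading constant of an oracle inequality valid for all designs is then $\kappa$ for selection, $(\kappa+1)/2$ for randomised selection and $(\kappa+1)^2/(4\kappa)$ for aggregation. Above it, the best remainder has exact order $(\log N/n)^{2(s-1)/(2s+1)}$. Below it, no procedure has a vanishing remainder. We also find the constants for any number of responses per curve. With one response, the critical constant is 1 if and only if the class of curvature functions is uniformly Glivenko–Cantelli. In the single index model with bounded curves, a Hölder link, a separated mode and missingness driven by the index, every constant above 1 is attained with the same remainder, for an unknown index and arbitrary bounded estimators.

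**Keywords:** conditional mode, cross-validation, functional data analysis, missing at random, oracle inequality, single index model

**JEL:** C13, C14, C52, C53

## 1. Introduction

The conditional mode is a natural forecast when the conditional law is skewed or has several peaks. Mekkaoui et al. (2023) study its kernel estimator when the covariate is a curve acting through a single index and some responses are missing at random (MAR). Their theory takes the index and the two bandwidths as given. In their simulations the index is a principal component, the bandwidth is cross-validated, and forecasts are judged by squared prediction error. That criterion ranks forecasts by their distance to the conditional *mean*. To tune a mode estimator, one must rank them by their distance to the conditional *mode*.

For the mean, with bounded and complete responses, validation is almost perfect. The selected forecast has at most $1+\eta$ times the risk of the best one, plus $O(\log N/n)$, whatever the law of the covariate. We ask whether any procedure does the same for the mode.

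The answer depends on the curvature $w(x)$ of the observed density at its peak. We assume independent observations, smoothness $s>2$ in the response, and $c\le w\le\kappa c$. In the first three results, one designated forecast must be uniformly close to the mode.

1. **Exact constants (Theorem 1).** Over all designs in the unit ball, the critical constants are those in the abstract, even for Hölder $w$. With $r$ responses per curve they are given by the Chebyshev polynomial of degree $r$, and they always exceed 1.
2. **A characterisation (Theorem 2).** With one response per curve, the critical constant is 1 exactly when the class of possible curvatures is learnable. No regularity of the mode function is needed.
3. **Gaussian curves (Theorem 3).** For polynomially decaying eigenvalues and Hölder $w$, the constant needed for a near-optimal remainder tends to 1 at a logarithmic speed, which we identify.
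4. **The single index model (Theorem 4).** Under (H3) and (H4) below, every constant above 1 is attained, with an unknown index and no accurate forecast supplied.

The obstruction is concrete. One of two forecasts can be exactly right for about a fraction $\kappa/(\kappa+1)$ of the curves, and the other for the rest, while no procedure can tell which is which.

## 2. Literature review

Conditional mode estimation for functional data with MAR responses was studied by Ling et al. (2016) and, with a given index, by Mekkaoui et al. (2023) and Allal et al. (2024). For mean regression, the optimality of cross-validation was proved by Härdle and Marron (1985) for the bandwidth and by Aït-Saïdi et al. (2008) for the functional index. Van der Vaart et al. (2006) give finite-sample oracle inequalities. For the mode, Chen et al. (2016) and Zhou and Huang (2019) propose bandwidth selectors. We know of no earlier determination of the optimal constant.

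Following Gneiting (2011), Heinrich (2014) and Dearborn and Frongillo (2020) showed that the mode cannot be elicited by a fixed scoring function. Those results do not cover general procedures. Indeed, a kernel score with a shrinking bandwidth identifies the mode (Dimitriadis et al., 2019; Feng et al., 2020). Its excess risk is locally a curvature-weighted squared error, so the upper bound $\kappa$ for selection is to be expected. Our contribution is the matching lower bound for every procedure, the other exact constants, and the description of when the loss can be removed.

Several ideas are borrowed. Bousquet et al. (2019) found optimal constants, and a gap between selection and aggregation, in density estimation. Amortila et al. (2023) study such constants in policy evaluation. Our penalised criterion is a form of $Q$-aggregation (Dai et al., 2012), and $(\kappa+1)^2/(4\kappa)$ is the constant of Kantorovich's inequality. Scores based on several responses appear in Casalaina-Martin et al. (2017). Our main lower bound combines Chebyshev moment matching (see Wu & Yang, 2019) with designs in which no covariate is seen twice (see Barber, 2020). The comparisons in Lemma 4 adapt those of Amortila et al. (2024).

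Section 3 gives the model and the procedures, and Section 4 the general results. Section 5 treats the single index model. Section 6 gives numerical values.

## 3. Model and estimator

### 3.1. The functional non-parametric framework

The curve $X$ takes values in an infinite Borel subset $\mathcal X$ of a separable, infinite-dimensional Hilbert space $\mathcal H$. Given $X=x$, the real response $Y$ has density $f(x,\cdot)$. The response indicator $\delta$ is conditionally independent of $Y$, with $\mathbb P(\delta=1\mid X=x)=p(x)>0$. The observed sub-density
$$q(x,y)=p(x)f(x,y)$$
has the same mode $M(x)$ as $f(x,\cdot)$. Primes on $q$ denote derivatives in $y$.

Each curve carries $r\ge1$ conditionally independent copies of $(Y,\delta)$. The usual case is $r=1$. We observe $2n$ independent copies $(X_i,(\delta_{il},\delta_{il}Y_{il})_{l\le r})$, with $n\ge2$.

We are given measurable *forecasts* $m_1,\dots,m_N:\mathcal X\to[-1,1]$, where $2\le N\le e^n$. They may come from an independent training sample. Put
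$$R(m)=\mathbb E\,(m(X)-M(X))^2,\qquad R^*=\min_jR(m_j).$$
A rule sees the forecasts and the data, and is of one of three types.

- A *selector* (sel) returns one of the forecasts.
- A *lottery* (lot) returns a probability distribution on them. Its risk is the corresponding average of the $R(m_j)$.
- An *aggregate* (agg) returns any function into $[-1,1]$.

Write $\widehat R$ for the risk of the output. For a type $\bullet$, a class $\mathcal P$ of laws and $A\ge1$, the minimax remainder is
$$\mathcal R_n^\bullet(A,b;\mathcal P)=\inf_{\text{rules}}\ \sup\ \mathbb E\,(\widehat R-AR^*)_+ .$$
The supremum is over $\mathcal P$ and over all forecasts with $\sup_x|m_1(x)-M(x)|\le b$. The value $b=2$ imposes no restriction. By convexity, $\mathcal R_n^{\rm agg}\le\mathcal R_n^{\rm lot}\le\mathcal R_n^{\rm sel}$. The *critical constant* is the infimum of those $A$ for which the remainder with $N=2$ tends to zero for some $b>0$.

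### 3.2. The non-parametric model

Fix $s>2$, $0<c<C$ and $0<\alpha\le1$. Put $\kappa=C/c$ and $s_0=\min(s-2,1)$. The constant $L$ is large enough in terms of $s,c,C$. We assume that for every $x$:

**(H1)** $q(x,\cdot)$ and its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$. The last of them is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**(H2)** $q(x,\cdot)$ has a unique global maximiser $M(x)\in[-1,1]$, and $w(x):=-q''(x,M(x))\in[c,C]$.

For a non-empty class $W$ of measurable functions $\mathcal X\to[c,C]$, let $\mathcal P(W)$ consist of all laws satisfying (H1) and (H2) with $w\in W$. The design, that is the law of $X$, is arbitrary. Let $W_\alpha$ be the class of such functions with $|w(x)-w(x')|\le L\|x-x'\|^\alpha$. Define
$$\psi=\Big(\frac{\log N}n\Big)^{\frac{2(s-1)}{2s+1}},\qquad A_{\rm sel}(\rho)=\frac{1+\rho}{1-\rho},\qquad A_{\rm lot}(\rho)=\frac1{1-\rho},\qquad A_{\rm agg}(\rho)=\frac1{1-\rho^2}.$$
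The letter $K$ denotes positive constants that depend on the model parameters but never on $n$ or $N$.

### 3.3. The estimators

Let $H$ be a smooth kernel supported in $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,\lceil s\rceil$. Write $H_h=h^{-1}H(\cdot/h)$. Given a small $\eta>0$, put
$$h=(\log N/n)^{1/(2s+1)},\qquad b=\eta^{1/s_0},\qquad k=\lceil1/\eta\rceil .$$
The indices $n<i\le2n$ are used for validation. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm on them.

For each validation index we need an *anchor* $\widetilde M_i\in[-1,1]$ and *guesses* $z_{i1},\dots,z_{ir}\in[c,C]$ for $w(X_i)$. They may depend on all the covariates and on the first $n$ observations. Set
$$B_{il}=-\delta_{il}H_b''(\widetilde M_i-Y_{il}),\qquad \Omega_i=\sum_{l=1}^r\frac1{z_{il}}\prod_{j<l}\Big(1-\frac{B_{i,j+1}}{z_{ij}}\Big).$$
Let $\bar t$ be the projection of $t$ on $[\widetilde M_i-b,\widetilde M_i+b]$, and define
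$$\xi_i(t)=t-\bar t-\Omega_i\delta_{i1}H_h'(\bar t-Y_{i1}),\qquad CV(m)=\frac1n\sum_{i>n}\int_0^{m(X_i)}\xi_i(t)\,dt .$$

The selector minimises $CV$ over the forecasts. For the other two rules, choose $(j_1,\dots,j_k)\in\{1,\dots,N\}^k$ to minimise
$$CV(\bar m)+\frac\tau2V,\qquad\text{where}\quad \bar m=\frac1k\sum_lm_{j_l},\quad V=\frac1k\sum_l\|m_{j_l}-\bar m\|_n^2 .\tag{1}$$
The aggregate is $\bar m$. The lottery is uniform on the entries of the minimising tuple. The two values of $\tau$ are given in the proof of Lemma 1.

## 4. Asymptotic study

### 4.1. The exact constants

Let $T_r$ be the Chebyshev polynomial of degree $r$, and put
$$\rho_r(\kappa)=1\Big/T_r\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

**THEOREM 1:** Let $\mathcal X$ be the unit ball, $W\supseteq W_\alpha$ and $\rho=\rho_r(\kappa)$. For each type $\bullet$:

(i) If $A>A_\bullet(\rho)$, there is $b>0$ such that $\mathcal R_n^\bullet(A,b;\mathcal P(W))\asymp\psi$, uniformly in $n$ and $N$.

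(ii) If $1\le A<A_\bullet(\rho)$, then $\inf_n\mathcal R_n^\bullet(A,b;\mathcal P(W))>0$ for every $b>0$, already for $N=2$.

For $r=1$ the three constants are $\kappa$, $(\kappa+1)/2$ and $(\kappa+1)^2/(4\kappa)$.

**PROOF:** The theorem follows from Lemmas 1–3 below. For the upper bound, take the anchors $m_1(X_i)$. As guesses take the zeros $z_1,\dots,z_r$ of
$$Q(w)=T_r\Big(\frac{C+c-2w}{C-c}\Big).$$
Then $\prod_l(1-w/z_l)=\rho Q(w)$, which has modulus at most $\rho$ on $[c,C]$. Lemma 1 applies with $\pi_0=0$. The lower bound in (i) is Lemma 3.

For (ii), let $X$ be uniform on $J$ orthonormal vectors. Apply Lemma 2 to these singletons, with $d=1/2$, $\pi=1$ and $C'=C$, and let $J\to\infty$ with $n$ fixed. ∎

**LEMMA 1:** Assume (H1) and (H2), and let $0\le\rho\le\rho_1(\kappa)$. Call a validation index *good* if
$$|\widetilde M_i-M(X_i)|\le b\quad\text{and}\quad\Big|\prod_l\big(1-w(X_i)/z_{il}\big)\Big|\le\rho .$$
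Let $\pi_0$ be the expected fraction of indices that are not good. There is $K$, independent of $\eta$ and $\rho$, such that for $\eta\le1/K$ the rules of Section 3.3 satisfy
$$\mathbb E\big(\widehat R-(A_\bullet(\rho)+K\eta)R^*\big)_+\le\eta^{-K}(\psi+\pi_0).$$

**PROOF:** *Step 1: the mean of $\xi_i$.* Condition on the covariates and the first $n$ observations, and write $M_i=M(X_i)$. We use
$$\mathbb E[\delta H_h^{(j)}(t-Y)\mid X=x]=(H_h*q^{(j)}(x,\cdot))(t).$$
The $B_{il}$ have a common mean $\widetilde w_i$, bounded by $K$. For good $i$ it equals $w(X_i)+O(\eta)$, because $q''$ is $s_0$-Hölder.

The weight $\Omega_i$ is independent of $(\delta_{i1},Y_{i1})$. Its mean is $P_i(\widetilde w_i)$, where the polynomial $P_i$ satisfies, by telescoping,
$$wP_i(w)=1-\prod_l(1-w/z_{il}).$$
Hence $\mathbb E\xi_i(t)=\mu_i(t)+O(h^{s-1})$, where
$$\mu_i(t)=t-\bar t-P_i(\widetilde w_i)\,q'(X_i,\bar t)$$
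is $K$-Lipschitz.

For good $i$ we have $|\bar t-M_i|\le2b$, so $-q'(X_i,\bar t)=(w(X_i)+O(\eta))(\bar t-M_i)$. Also, $t-\bar t$ and $\bar t-M_i$ never have opposite signs. Therefore
$$\mu_i(t)=\omega_i(t)(t-M_i),\qquad|\omega_i(t)-1|\le\rho':=\rho+K\eta .\tag{2}$$
For the other indices, redefine $\mu_i(t)=t-M_i$. Then (2) holds for them too, and $|\mathbb E\xi_i-\mu_i|\le K$ on $[-1,1]$.

*Step 2: fluctuations.* Put
$$\Phi(m)=\frac1n\sum_{i>n}\int_{M_i}^{m(X_i)}\mu_i(t)\,dt .$$
Let $\mathcal G$ be the set of averages of $k$ forecasts, with repetitions allowed. It contains the forecasts and has at most $N^k$ elements.

Both $\mathbb E\xi_i(t)^2$ and $|\xi_i(t)|$ are at most $\nu=Kb^{-6r}h^{-3}$. So $\int_{m(X_i)}^{m'(X_i)}\xi_i$ is bounded by $2\nu$ and has second moment at most $\nu(m-m')^2(X_i)$. Apply Bernstein's inequality with a union bound over pairs, and bound the bias by the Cauchy–Schwarz inequality. For all $m,m'\in\mathcal G$ we get
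$$|(CV-\Phi)(m')-(CV-\Phi)(m)|\le\sqrt\Delta\,\|m-m'\|_n+\Delta ,\tag{3}$$
with a random variable $\Delta$ whose unconditional mean satisfies
$$\mathbb E\Delta\le K\big(\nu k\log N/n+h^{2s-2}+\pi_0\big)\le\eta^{-K}(\psi+\pi_0).$$

*Step 3: selection.* Let $m^*$ attain $R^*$ and put $e^*=m^*-M$. Let $e$ be the selected forecast minus $M$. By (2) and (3),
$$(1-\rho')\|e\|_n^2\le(1+\rho')\|e^*\|_n^2+\eta\|e-e^*\|_n^2+K\Delta/\eta .\tag{4}$$

*Step 4: aggregation and lottery.* Now let $e=\bar m-M$ for the minimiser of (1), and let $\omega$ have values $\omega_i(\bar m(X_i))$.

Replace $m_{j_l}$ by $m^*$ in the tuple. This adds $D_l/k$ to $\bar m$, where $D_l=m^*-m_{j_l}$. It increases $V$ by at most $(\|e^*-e\|_n^2-\|m_{j_l}-\bar m\|_n^2)/k$. By (3) and the Lipschitz property of $\mu_i$, it increases $CV$ by at most
$$\langle\omega e,D_l\rangle_n/k+K_1\|D_l\|_n^2/k^2+2\Delta ,$$
where $K_1$ depends only on the model parameters.

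No replacement decreases (1). Sum over $l$, and use $k^{-1}\sum_l\|D_l\|_n^2=\|e^*-e\|_n^2+V$. With $\tau_0=2K_1/k$, we obtain
$$(\tau-\tau_0)V\le2\langle\omega e,e^*-e\rangle_n+(\tau+\tau_0)\|e^*-e\|_n^2+4k\Delta .\tag{5}$$

For the aggregate, take $\tau=\tau_0$. Pointwise,
$$e^{*2}+2\omega e(e-e^*)=(e^*-\omega e)^2+\omega(2-\omega)e^2\ge(1-\rho'^2)e^2 .$$
Thus (5) gives
$$(1-\rho'^2)\|e\|_n^2\le\|e^*\|_n^2+2\tau_0\|e^*-e\|_n^2+4k\Delta .\tag{6}$$

For the lottery, take $\tau=1-\rho'-\tau_0$. Since $0\le\omega-1+\rho'\le2\rho'$ and $e(e^*-e)\le e^{*2}/4$, we have pointwise
$$(1-\rho')\big(e^2+(e^*-e)^2\big)+2\omega e(e^*-e)=(1-\rho')e^{*2}+2(\omega-1+\rho')e(e^*-e)\le e^{*2}.$$
Thus (5) gives
$$(1-\rho'-2\tau_0)(\|e\|_n^2+V)\le\|e^*\|_n^2+4k\Delta .\tag{7}$$
Here $\|e\|_n^2+V=k^{-1}\sum_l\|m_{j_l}-M\|_n^2$ is the empirical risk of the lottery.

*Step 5: population risks.* By (4), (6) and (7), the empirical risk of each rule is at most $(A_\bullet(\rho)+K\eta)\|e^*\|_n^2+K\Delta/\eta$. Bernstein's inequality also gives
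$$\big|\|m-M\|_n^2-R(m)\big|\le\eta R(m)+\Delta'/\eta\quad\text{for all }m\in\mathcal G,$$
with $\mathbb E\Delta'\le Kk\log N/n\le Kk\psi$. The two bounds prove the lemma. ∎

The lower bounds use one family of densities. Take even, unimodal, smooth, compactly supported densities $f_c$ and $f_C$ which, on some $[-y_0,y_0]\subset[-1,1]$, are positive parabolas with second derivatives $-c$ and $-C$. Two rescalings of one such density will do. Let $f_w$ be the convex combination of them with second derivative $-w$ on that interval. Let $\varphi$ be smooth, odd and supported in $[-y_0,y_0]$, with $\varphi(y)=y$ for $|y|\le y_0/2$. For small $|v|$,
$$f_{w,v}=f_w+v\varphi\tag{8}$$
is a unimodal density satisfying (H1), with mode $v/w$ and curvature $w$ there. It is affine in $(w,v)$. We take $p\equiv1$ in these constructions.

**LEMMA 2:** Let $E_1,\dots,E_J\subset\mathcal X$ be closed sets at mutual distance at least $2d$, where $0<d\le1/2$. Suppose that $\operatorname{dist}(X,E_j)$ has the same law for every $j$, and that $\mathbb P(X\in\bigcup_jE_j)\ge\pi$. Let
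$$c<C'\le\min(C,\,c+Ld^\alpha/2),\qquad\rho=\rho_r(C'/c),\qquad1\le A\le A_\bullet(\rho).$$
Over the laws in $\mathcal P(W_\alpha)$ with this design, the minimax remainder is at least
$$\pi\varepsilon^2\big[(1-\rho)(A_\bullet(\rho)-A)-Kn/\sqrt J\big],\qquad\text{where }\varepsilon=\min(b,d)/K .$$

**PROOF:** We may assume $J\ge4n^2$, as otherwise the bracket is negative. Define $Q$ as in the proof of Theorem 1, with $C'$ in place of $C$. Let $c=t_0<\dots<t_r=C'$ be the points at which $Q(t_l)=(-1)^l$.

The Lagrange weights $g_l=\prod_{j\ne l}t_j/(t_j-t_l)$ have signs $(-1)^l$. They satisfy $\sum_lg_lP(t_l)=P(0)$ whenever $\deg P\le r$. Taking $P=Q$ gives $\sum_l|g_l|=1/\rho$. So we may let $(w,Z)$ equal $(t_l,(-1)^l)$ with probability $\rho|g_l|$, and then
$$\mathbb EZ=\rho,\qquad\mathbb E\,w^jZ=0\quad(1\le j\le r).\tag{9}$$

Draw independent copies $(w_j,Z_j)_{j\le J}$ and an independent uniform sign $S$. Put $\vartheta_j=(1-\operatorname{dist}(\cdot,E_j)/d)_+$, $\chi_j=(2\vartheta_j-1)_+$ and $\chi=\sum_j\chi_j$. Define
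$$w(x)=c+\sum_j(w_j-c)\min(1,2\vartheta_j(x)),\qquad M(x)=\varepsilon S\sum_jZ_j\chi_j(x),$$
and $q(x,\cdot)=f_{w(x),\,w(x)M(x)}$. The sets $\{\vartheta_j>0\}$ are disjoint, so $w\in W_\alpha$.

These sets have equal probabilities, at most $1/J$. The event $F$ that none contains two sample curves therefore has probability at least $1-2n^2/J$. Condition on covariates for which $F$ holds, and integrate out the $(w_j,Z_j)$. Given $S$, the responses at different curves are independent.

At a curve with $\chi(x)=0$, their law does not involve $S$. At a curve with $\chi_j(x)>0$, their density is
$$\mathbb E\prod_{l=1}^r\big(f_{w_j}(y_l)+\varepsilon S\chi_j(x)w_jZ_j\varphi(y_l)\big).$$
Since $Z_j^2=1$, every term that is odd in $S$ is a multiple of some $\mathbb E\,w_j^iZ_j$ with $1\le i\le r$. These vanish by (9). Hence, on $F$, the data are independent of $S$.

Put $\pi'=\mathbb E\chi(X)^2\ge\pi$ and $\bar Z=J^{-1}\sum_jZ_j$, so that $\mathbb E|\bar Z-\rho|\le J^{-1/2}$. We use two forecasts, repeated if $N>2$.

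For selectors and lotteries, take the forecasts $\pm\varepsilon\chi$. Then
$$R(\pm\varepsilon S\chi)=2\pi'\varepsilon^2(1\mp\bar Z).$$
Given $F$, a selector returns $-\varepsilon S\chi$ with probability $1/2$. Therefore
$$\mathbb E(\widehat R-AR^*)_+\ge\pi'\varepsilon^2\big[1+\rho-A(1-\rho)-Kn/\sqrt J\big].$$
A lottery has $\mathbb E\widehat R\ge2\pi'\varepsilon^2(1-Kn/\sqrt J)$, whereas $\mathbb ER^*\le2\pi'\varepsilon^2(1-\rho)$.

For aggregates, take the forecasts $\pm\rho\varepsilon\chi$. Then $\mathbb ER^*\le\pi'\varepsilon^2(1-\rho^2)$. On $F$, if $\{\vartheta_j>0\}$ contains no sample curve, then $SZ_j$ is a uniform sign given the data. So $\mathbb E\widehat R\ge\pi'\varepsilon^2(1-2n/J)\mathbb P(F)$.

In each case the average remainder is at least the stated bound, and hence so is the worst-case remainder. ∎

**LEMMA 3:** For every $W$, $A$ and $b>0$, we have $\mathcal R_n^{\rm agg}(A,b;\mathcal P(W))\ge\psi/K$, where $K$ may depend on $b$.

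**PROOF:** Fix $w\in W$. Let $X$ be uniform on $J=\lfloor\log_2N\rfloor$ points $x_j$. For $\sigma\in\{-1,1\}^J$ and a small constant $\varepsilon$, put
$$q_\sigma(x_j,y)=f_{w(x_j)}(y)+\varepsilon\sigma_jh^s\varphi(y/h),$$
and let $q_\sigma(x,\cdot)=f_{w(x)}$ at other points. Then (H1) and (H2) hold, the curvature is $w$, and the mode at $x_j$ is $\varepsilon\sigma_jh^{s-1}/w(x_j)$.

Take the $2^J$ mode functions as forecasts, so that $R^*=0$. They are within $b$ of each other if $\varepsilon$ is small. If two sign vectors differ in one place, the squared Hellinger distance between the two sample laws is at most $K\varepsilon^2nh^{2s+1}/J\le1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that every estimator misclassifies, on average, a fixed fraction of the signs. Hence $\mathbb E\widehat R\ge h^{2s-2}/K$ for some $\sigma$. ∎

**REMARK 1:** The laws in Lemma 2 have Lipschitz mode functions and no missing data. Missingness alone produces the same constants. To see this, replace $f_w$ in (8) by the sub-density $(w/C)f_C$. Then $p=w/C$, the conditional density has constant curvature $C$ at its mode, and the law of $(\delta,\delta Y)$ is still affine in $(w,v)$.

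**REMARK 2:** Suppose that $r=1$ and $-q'(x,y)/(y-M(x))\in[c,C]$ throughout $[-1,1]$. Then (2) holds with $\bar t=t$, so the upper bounds of Theorem 1 need no accurate forecast $m_1$.

### 4.2. When the critical constant is one

A class $\mathcal V$ of functions *$\gamma$-shatters* $x_1,\dots,x_J$ if there are levels $t_j$ with the following property: for each $\sigma\in\{-1,1\}^J$, some $v\in\mathcal V$ has $\sigma_j(v(x_j)-t_j)\ge\gamma$ for all $j$. A uniformly bounded class is *learnable* if, for each $\gamma>0$, its $\gamma$-shattered sets have bounded size. For measurability, we consider classes having a countable subclass of which every member is a pointwise limit.

Alon et al. (1997) showed that the learnable classes are exactly the uniform Glivenko–Cantelli classes. We use their covering bound. If $\mathcal V$ is learnable and $\varepsilon>0$, then on any $2n$ points $\mathcal V$ has an $\varepsilon$-net $\mathcal N$ for the maximum norm with
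$$\log|\mathcal N|\le K(\mathcal V,\varepsilon)\log^2n .\tag{10}$$

**THEOREM 2:** Let $r=1$.

(i) If $W$ is learnable, then for every $A>1$ there is $b>0$ such that $\mathcal R_n^\bullet(A,b;\mathcal P(W))\asymp\psi$ for all three types.

(ii) If $W$ is not learnable, there is $A>1$ such that $\inf_n\mathcal R_n^\bullet(A,b;\mathcal P(W))>0$ for every $b>0$ and all three types, already for $N=2$.

**PROOF:** (i) Apply Lemma 4 below to $\mathcal V=W$ and $B_i=-\delta_iH_b''(m_1(X_i)-Y_i)$, with $\varepsilon=K\eta$. Use the resulting estimates as guesses and $m_1(X_i)$ as anchors. Lemma 1 then applies with $\rho=K\eta$ and $\pi_0=O(\log^2n/n)=O(\psi)$. Choose $\eta$ small in terms of $A$. The lower bound is Lemma 3.

(ii) Choose $\gamma$ such that $W$ $\gamma$-shatters sets $\{x_1,\dots,x_J\}$ of every size, with levels $t_j\in[c,C]$ and functions $w_\sigma$. Let $X$ be uniform on such a set. Draw $\sigma$ and a sign $S$ uniformly and independently. Put
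$$q(x_j,\cdot)=f_{w_\sigma(x_j),\,\varepsilon S\sigma_j},$$
and $q(x,\cdot)=f_{w_\sigma(x)}$ elsewhere, with $\varepsilon$ small in terms of $b$. Thus $M(x_j)=\varepsilon S\sigma_j/w_\sigma(x_j)$.

Let $X_0$ be a new curve, and put $d=\varepsilon\gamma/C^2$ and $U=\mathbb EM(X_0)^2\le\varepsilon^2/c^2$. Since $\sigma_j/w_\sigma(x_j)\le\sigma_j/t_j-\gamma/C^2$, we have $\mathbb E\,SM(X_0)\le-d$. The constant forecasts $\pm d$ therefore satisfy $\mathbb ER^*\le U-d^2$.

We claim that $\mathbb E\,\widehat m(X_0)M(X_0)\to0$ as $J\to\infty$ with $n$ fixed, uniformly over aggregates $\widehat m$. Write $X_i=x_{j_i}$. This expectation is the average, over $S$ and $j_0,\dots,j_{2n}$, of
$$\varepsilon S\int\widehat m(x_{j_0})\ \mathbb E_\sigma\Big[\frac{\sigma_{j_0}}{w_\sigma(x_{j_0})}\prod_{i=1}^{2n}\big(f_{w_\sigma(x_{j_i})}(y_i)+\varepsilon S\sigma_{j_i}\varphi(y_i)\big)\Big]dy .$$
Expand the product. The term without $\varphi$ vanishes on averaging over $S$. In every other term the inner expectation has the form $\mathbb E_\sigma[\sigma_{j_i}\Psi(\sigma)]$ for some $i\ge1$, where $|\Psi|\le K^n$ and $\Psi$ does not depend on $j_i$. Bessel's inequality gives
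$$\frac1J\sum_j\big|\mathbb E_\sigma[\sigma_j\Psi(\sigma)]\big|\le K^nJ^{-1/2}.$$
The integral is over a compact set and $|\widehat m|\le1$, so the claim follows.

Consequently $\mathbb E\widehat R\ge U-o(1)$. With $A=1+\gamma^2c^2/(2C^4)$, we get
$$\mathbb E(\widehat R-AR^*)\ge d^2-(A-1)U-o(1)\ge d^2/2-o(1).$$
The limit $d^2/2$ does not depend on $n$. ∎

**LEMMA 4:** Let $\mathcal V$ be learnable and $v\in\mathcal V$. For $i\le n$, let $B_i$ be a bounded function of the $i$th observation with $|\mathbb E(B_i\mid X_i)-v(X_i)|\le\varepsilon$. From $X_1,\dots,X_{2n}$ and $B_1,\dots,B_n$ one can construct $\widehat v\in\mathcal V$ such that
$$\mathbb E\,\#\{i>n:|\widehat v(X_i)-v(X_i)|>7\varepsilon\}\le K\log^2n .$$
Here $K$ depends on $\mathcal V$, $\varepsilon$ and the bound on $B_i$.

**PROOF:** Choose a net $\mathcal N\subset\mathcal V$ as in (10), symmetrically in the $2n$ covariates. Let $v^*$ be its first element within $\varepsilon$ of $v$ on these points. Put $\Lambda=\log(2n|\mathcal N|)$.

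For $u,u'\in\mathcal N$, let $I_1(u,u')$ and $I_2(u,u')$ be the sets of indices $i\le n$ and $i>n$, respectively, at which $|u-u'|(X_i)>6\varepsilon$. Define the antisymmetric statistic
$$\Gamma(u,u')=\sum_{i\in I_1(u,u')}\operatorname{sign}\big(u(X_i)-u'(X_i)\big)\Big(B_i-\frac{u(X_i)+u'(X_i)}2\Big).$$
Given the covariates, each term of $\Gamma(v^*,u')$ has mean at least $3\varepsilon-2\varepsilon=\varepsilon$.

Call $u$ *unbeaten* if $\Gamma(u,u')>0$ whenever $|I_1(u,u')|>K_0\Lambda$. For large $K_0$, Hoeffding's inequality shows that $v^*$ is unbeaten with probability at least $1-1/n$. Let $\widehat v$ be an unbeaten element, or any element if there is none. When $v^*$ is unbeaten, antisymmetry forces $|I_1(\widehat v,v^*)|\le K_0\Lambda$.

Now condition only on the unordered pairs $\{X_i,X_{n+i}\}$. For each $u\in\mathcal N$, the difference $|I_2(u,v^*)|-|I_1(u,v^*)|$ is a sum of at most $|I_1|+|I_2|$ independent uniform signs. By Hoeffding's inequality, with probability at least $1-1/n$, every $u$ satisfies $|I_2(u,v^*)|\le K(|I_1(u,v^*)|+\Lambda)$.

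Hence $|I_2(\widehat v,v^*)|\le K\Lambda$ outside an event of probability at most $2/n$. That event contributes at most 2 to the expectation. ∎

### 4.3. Gaussian curves

The designs in Theorem 1(ii) depend on $n$. For a fixed Gaussian design the obstruction disappears, but slowly.

**THEOREM 3:** Let $\mathcal X=\mathcal H$, and let $X$ be centred Gaussian with covariance eigenvalues $\lambda_j\asymp j^{-a}$, where $a>1$. Let $\mathcal P_G$ consist of the laws in $\mathcal P(W_\alpha)$ with this design. Put
$$u_n=(\log n)^{-r\alpha(a-1)/2},\qquad b_n=u_n^{2/s_0}.$$
There is $K$, and for every $\beta>0$ there is $K_\beta$, such that for large $n$ and all three types,
$$\mathcal R_n^\bullet\big(A_\bullet(Ku_n),b_n;\mathcal P_G\big)\le\psi\log^Kn,\qquad\mathcal R_n^\bullet\big(A_\bullet(u_n/K_\beta),b_n;\mathcal P_G\big)\ge n^{-\beta}.$$

**PROOF:** Write $x^{(j)}$ for the coordinates in the eigenbasis, and put $d_n=(\log n)^{(1-a)/2}$.

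*Upper bound.* Let $\ell=\lceil\log n\rceil$. By Gaussian concentration, with probability at least $1-1/n$,
$$\sum_{j\le\ell}(X^{(j)})^2/\lambda_j\le K\ell\quad\text{and}\quad\sum_{j>\ell}(X^{(j)})^2\le Kd_n^2 .$$
An ellipsoid with semi-axes $j^{-a/2}$ is covered by $\exp(Kt^{-2/a})$ balls of radius $t$ (Kolmogorov & Tikhomirov, 1961). Rescale, and take the radius to be a large multiple of $d_n$. The set above then splits into at most $n^{1/(2s+1)}$ cells of diameter $Kd_n$.

Take $\eta=u_n^2$ and the anchors $m_1(X_i)$. In each cell, average $-\delta_{i1}H_b''(m_1(X_i)-Y_{i1})$ over the indices $i\le n$ in that cell, and project the result on $[c,C]$. Use this value for all $r$ guesses. In empty cells and outside the cells, use $c$.

The averaged variables are bounded by $\log^Kn$. Their conditional means are within $Kd_n^\alpha$ of $w(x)$ for every $x$ in the cell. If the cell contains $n'$ of the first $n$ curves, Chebyshev's inequality shows that the guess errs by more than $Kd_n^\alpha$ with probability at most $(\log^Kn)/(1+n')$. For a cell of probability $p'$, we have $\mathbb E(1+n')^{-1}\le1/(np')$.

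Summing over cells, Lemma 1 applies with $\rho=Ku_n$ and
$$\pi_0\le n^{-1+1/(2s+1)}\log^Kn\le K\psi .$$
The term $K\eta$ is absorbed by enlarging the constant in $A_\bullet(Ku_n)$.

*Lower bound.* Let $\ell=\lceil4\log_2n\rceil$, and let $\zeta>0$ be small. The Gilbert–Varshamov bound gives $J\ge2^{(1-h_2(\zeta))\ell}$ vectors $\sigma\in\{-1,1\}^\ell$ at mutual Hamming distance at least $\zeta\ell$, where $h_2$ is the binary entropy. Put
$$E_\sigma=\{x:\sigma_jx^{(j)}\ge\zeta\sqrt{\lambda_j}\ \text{ for all }j\le\ell\}.$$
These sets are at mutual distance at least $2d$, where $d=\zeta\sqrt{\zeta\ell\lambda_\ell}\asymp d_n$. By symmetry, $\operatorname{dist}(X,E_\sigma)$ has the same law for every $\sigma$. Their union has probability at least $2^{-h_2(\zeta)\ell}(1-\zeta)^\ell$.

For small $\zeta$, this probability exceeds $n^{-\beta/2}$ and $J\ge n^3$. Apply Lemma 2 with $C'=c+Ld^\alpha/2$, so that $\rho\asymp d^{\alpha r}\asymp u_n$, and with $A=A_\bullet(\rho/2)$. Both $\varepsilon^2$ and $A_\bullet(\rho)-A$ are at least a negative power of $\log n$, while $n/\sqrt J\le n^{-1/2}$. The bound follows. ∎

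For Brownian curves, Lipschitz curvature and one response per curve, the selection constant is thus $1$ plus a term of order $(\log n)^{-1/2}$.

## 5. Application: the conditional mode in the functional single index model

Let $r=1$ and let $\mathcal X$ be the unit ball. Let $\mathcal P_{SI}$ be the class of laws, with arbitrary design, that satisfy (H1), (H2) and the following conditions.

**(H3)** $q(x,y)=G(\langle\theta,x\rangle,y)$ for an unknown unit vector $\theta$ and an unknown $G$ with $|G(u,y)-G(u',y)|\le L|u-u'|^\alpha$.

**(H4)** $q(x,M(x))-q(x,y)\ge(y-M(x))^2/L$ for $|y|\le1$.

Under (H3), both the conditional density and the probability of response depend on the index alone. Condition (H4) allows secondary peaks.

**THEOREM 4:** For every $A>1$ there is $K_A$ such that
$$\mathcal R_n^{\rm sel}(A,2;\mathcal P_{SI})\le K_A\psi .$$
No forecast is assumed to be accurate. If $\log N\le n^{1/4}$, the order $\psi$ cannot be improved by a rule of any type.

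**PROOF:** Let $\mathcal V$ be the class of functions $g(\langle\theta,\cdot\rangle)$, where $\|\theta\|\le1$, $|g|\le L$ and $g$ is $\alpha$-Hölder with constant $L$. We first check that it is learnable.

If the linear forms $\gamma$-shatter $J$ points, then $J\gamma\le\mathbb E_\sigma\|\sum_j\sigma_jx_j\|\le\sqrt J$. So they are learnable and satisfy (10). The links $g$ form a totally bounded set in the supremum norm on $[-1,1]$. Composing the nets shows that $\mathcal V$ satisfies (10) at every scale. On a $\gamma$-shattered set of size $2n$, a $\gamma/2$-net needs $2^{2n}$ elements. Hence such sets have bounded size.

Take a grid of mesh $d$ in $[-1-d,1+d]$, where $1/d$ is a large integer. For each grid point $y$, apply Lemma 4 to $q(\cdot,y)\in\mathcal V$, with $\varepsilon=d^3$ and $B_i=\delta_iH_{h'}(y-Y_i)$. The fixed bandwidth $h'$ is chosen so that the bias is at most $d^3$. Apart from an expected fraction $O(\log^2n/n)$ of the validation indices, all the estimates $\widehat q(X_i,y)$ are then accurate to $7d^3$.

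Let $\widetilde M_i$ maximise $\widehat q(X_i,\cdot)$ over the grid points in $[-1,1]$. Let $z_{i1}$ be the projection on $[c,C]$ of
$$d^{-2}\big(2\widehat q(X_i,\widetilde M_i)-\widehat q(X_i,\widetilde M_i-d)-\widehat q(X_i,\widetilde M_i+d)\big).$$
At an accurate index, comparison with the grid point nearest to $M(X_i)$ gives
$$q(X_i,M(X_i))-q(X_i,\widetilde M_i)\le Ld^2+14d^3 .$$
So $|\widetilde M_i-M(X_i)|\le Kd$ by (H4), and then $|z_{i1}-w(X_i)|\le Kd^{s_0}$ by (H1).

Choose $d$ small in terms of $\eta$. Lemma 1 applies with $\rho=\eta$ and $\pi_0=O(\psi)$. Taking $\eta$ small in terms of $A$ proves the upper bound.

For the lower bound, use the construction of Lemma 3 with $w\equiv c$ and $x_j=(j/J)\theta$. Interpolate the signs linearly in the index, and extend them as constants beyond the end points. The link has Lipschitz constant at most $K\varepsilon Jh^s$, and $Jh^s\le K$ when $\log N\le n^{1/4}$. This gives (H3). The densities are unimodal, with second derivative at most $-c/2$ on $[-y_0,y_0]$, so (H4) holds for large $L$. ∎

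**COROLLARY 1:** Let the law belong to $\mathcal P_{SI}$. On an independent training sample, compute the kernel mode estimators $\widehat M_{\theta,h,g}$ of Mekkaoui et al. (2023), maximised over $[-1,1]$, for any $N=N_n$ choices of the index and the bandwidths. There is a data-driven choice such that
$$R(\widehat M_{\widehat\theta,\widehat h,\widehat g})\le(1+o(1))\min_{\theta,h,g}R(\widehat M_{\theta,h,g})+O_{\mathbb P}(\psi\log n).$$
In particular, the ratio of the selected risk to the smallest risk tends to 1 in probability whenever $R^*/(\psi\log n)\to\infty$ in probability.

**PROOF:** Let $A_n$ decrease to 1 so slowly that $K_{A_n}\le\log n$ for large $n$. Apply Theorem 4 conditionally on the training sample, and then Markov's inequality. ∎

For $s=3$ and polynomially many candidates, the remainder is $n^{-4/7}$ up to logarithms. For comparison, the usual bias–variance balance for second-order kernels and a known index gives a squared error of the larger order $n^{-1/2}$.

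## 6. Numerical values

If the conditional density is a fixed shape rescaled by $\sigma(x)$, then $w(x)$ is proportional to $p(x)\sigma(x)^{-3}$. A twofold variation in scale therefore already calls for a class with $\kappa=8$. For that class, Theorem 1 gives the following critical constants.

| Responses per curve | Selection | Lottery | Aggregation |
|---|---|---|---|
| 1 | 8.00 | 4.50 | 2.53 |
| 2 | 2.53 | 1.77 | 1.23 |
| 3 | 1.55 | 1.27 | 1.05 |

The repeated value reflects the identity $T_{2r}=2T_r^2-1$. Aggregation with $r$ responses per curve always has the same critical constant as selection with $2r$.

These results describe statistical limits. The rules use the constants of the model, and we make no claim that the searches in (1) and Lemma 4 are computationally efficient. The remainder at the critical constant itself is not determined here.

## References

Aït-Saïdi, A., Ferraty, F., Kassa, R., & Vieu, P. (2008). Cross-validated estimations in the single-functional index model. *Statistics*, *42*, 475–494.

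Allal, A., Dib, A., & Rabhi, A. (2024). Central limit theorem for conditional mode in the single functional index model with data missing at random. *Econometrics. Ekonometria*, *28*(1), 39–60.

Alon, N., Ben-David, S., Cesa-Bianchi, N., & Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, *44*, 615–631.

Amortila, P., Cao, T., & Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *Conference on Learning Theory*.

Amortila, P., Jiang, N., & Szepesvári, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. *International Conference on Machine Learning*.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, *14*, 3487–3524.

Bousquet, O., Kane, D., & Moran, S. (2019). The optimal approximation factor in density estimation. *Conference on Learning Theory*.

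Casalaina-Martin, S., Frongillo, R., Morgan, T., & Waggoner, B. (2017). Multi-observation elicitation. *Conference on Learning Theory*.

Chen, Y.-C., Genovese, C. R., Tibshirani, R. J., & Wasserman, L. (2016). Nonparametric modal regression. *The Annals of Statistics*, *44*, 489–514.

Dai, D., Rigollet, P., & Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *The Annals of Statistics*, *40*, 1878–1905.

Dearborn, K., & Frongillo, R. (2020). On the indirect elicitability of the mode and modal interval. *Annals of the Institute of Statistical Mathematics*, *72*, 1095–1108.

Dimitriadis, T., Patton, A. J., & Schmidt, P. W. (2019). Testing forecast rationality for measures of central tendency. arXiv:1910.12545.

Feng, Y., Fan, J., & Suykens, J. A. K. (2020). A statistical learning approach to modal regression. *Journal of Machine Learning Research*, *21*(2), 1–35.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association*, *106*, 746–762.

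Härdle, W., & Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *The Annals of Statistics*, *13*, 1465–1481.

Heinrich, C. (2014). The mode functional is not elicitable. *Biometrika*, *101*, 245–251.

Kolmogorov, A. N., & Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *American Mathematical Society Translations (2)*, *17*, 277–364.

Ling, N., Liu, Y., & Vieu, P. (2016). Conditional mode estimation for functional stationary ergodic data with responses missing at random. *Statistics*, *50*, 991–1013.

Mekkaoui, S., Kadiri, N., & Rabhi, A. (2023). Some asymptotic results of the estimators for conditional mode for functional data in the single index model missing data at random. *Przegląd Statystyczny*, *70*(2), 20–45.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W., Dudoit, S., & van der Laan, M. J. (2006). Oracle inequalities for multi-fold cross validation. *Statistics & Decisions*, *24*, 351–371.

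Wu, Y., & Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, *47*, 857–883.

Zhou, H., & Huang, X. (2019). Bandwidth selection for nonparametric modal regression. *Communications in Statistics – Simulation and Computation*, *48*, 968–984.
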